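\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sone}{\mathbb{S}^1}

\begin{document}

\title{A Logarithmic Horizon for the Large Deviations of Non-Stochastic Particles on Undirected Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For noiseless particles that average their inputs over a sparse directed random graph, MacLaurin observed that every pattern of connectivity has a bounded Large Deviations cost. We determine how far this remains true for undirected edges. The graph has $N$ vertices and mean degree of order $D=o(N)$, where $D\to\infty$ arbitrarily slowly. Fix an irreducible directed network of finitely many populations, with entropy production $0<\sigma<\infty$. If $0<\tau<1/\sigma$, the undirected graph imitates this network to depth $\tau\log D$ with probability $\exp(-(c+o(1))ND)$, for an explicit $c$. If $\tau>1/\sigma$, the probability is at most $\exp(-ND^{\tau\sigma-o(1)})$, and this exponent is attained when $N$ exceeds a suitable power of $D$. At fixed depth and fixed time we prove a Large Deviation Principle whose rate function is bounded and is given by a sum over reversible classes. For a linear phase model with antisymmetric lags, we also prove a sample path Large Deviation Principle on diverging time intervals of length $D^{o(1)}$. Its set of trajectories of finite cost begins to shrink at times of order $\log D$, and at longer times it rescales to Strassen's ball.
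\end{abstract}

\section{Symmetric Networks and Irreversible Behavior}

A noiseless particle system with given initial conditions can behave atypically only if its graph is atypical. In many applications, such as gap junctions between neurons or arrays of Josephson junctions, the connections are symmetric. Which behaviors does the symmetry exclude? We show that when each particle averages over its neighbors, the answer depends on the time scale. Nothing is excluded on a fixed time interval, and restrictions appear at times comparable to the logarithm of the mean degree.

Our starting point is the work of MacLaurin \cite{Mac}. He considers a directed Erd\H{o}s--R\'enyi graph with $N$ vertices and mean degree of order $D\to\infty$, and divides each interaction by the number of afferent edges. He encodes the graph in nested empirical measures, which record the distribution of the inputs to a vertex, of the inputs to those inputs, and so on. The rate function that he gives, at speed $ND$, is bounded. The reason is that a vertex only perceives proportions. Once the cost of deleting almost all edges has been paid, any pattern can be drawn with the few that remain.

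This argument prescribes the inputs of each vertex separately, which is impossible in an undirected graph. There is also a real obstruction, because averaging over neighbors is then a reversible Markov operator. Suppose that three populations are arranged in a cycle, and that each should receive most of its input from the next. In an undirected graph, each would need more edges than the one before. The obstruction can be postponed by unrolling the cycle onto a small set of hubs of increasing degree. We show that this works up to depth $(\log D)/\sigma$, where $\sigma$ is the entropy production of the target network, and that no graph with $O(ND)$ edges does better to leading order (Theorem \ref{T1}). We also find the full rate function at fixed depth (Theorem \ref{T2}). For a linear phase model we find it below, at and above the logarithmic time scale, for times up to $D^{o(1)}$ (Theorem \ref{T3}).

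The closest earlier results concern fixed time intervals. With white noise and diverging degrees, the graph does not affect the rate function at speed $N$ \cite{CDG,OR}. Dupuis and Medvedev \cite{DM} treat noiseless systems on dense graphs, directed or undirected, through the cut norm. Their interactions have a deterministic normalization, so a vanishing fraction of the edges has no effect. For bounded mean degree there are Large Deviation Principles in the local topology \cite{BC,BOPR,RY}. Their rate functions are finite only on unimodular laws, so there the reversibility survives in the limit. To our knowledge, neither the logarithmic threshold nor the rate functions below have appeared before.

The method has two parts. The upper bounds at diverging depth rest on the decay of relative entropy along the random walk, and on the fact that a graph of mean degree $D$ offers only $\log D$ of relative entropy to a walk started uniformly. Entropy production is classical \cite{Sch,LS}. The inequality in Lemma \ref{Lspeed} is a known thermodynamic speed limit \cite{SFS,VVH}, with relatives in \cite{GMM,Vir}, and we include its short proof. For the lower bounds we plant a weighted reversible chain in an unweighted random graph. Lifting an irreversible chain to a reversible one on a covering graph is a known device \cite{WQ}, as is the use of a hierarchy of weights to make a symmetric network act in one direction \cite{SO}. At fixed time we follow \cite{Mac} in using Tanaka's push-forward method \cite{Tan} (see also \cite{CD}) and in optimizing over the total number of edges. The entropy of edge measures that we use appears in \cite{DAM}.

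We do not use the theorems of \cite{Mac} as inputs. They rely on a topology that is stated to be both compact and strictly finer than the weak topology, whereas a compact topology cannot strictly refine a Hausdorff one. We work instead with the projective limit over all depths, as in \cite{MZ,GR}.

Section 2 contains the model and the three theorems. Section 3 proves Theorem \ref{T3}, beginning with some estimates that are used throughout. Section 4 proves Theorems \ref{T1} and \ref{T2}.

\subsection{Notation}

The particles are indexed by $I_n=\{-n,\ldots,n\}$, and $N=2n+1$. Limits are taken as $n\to\infty$, and constants $C,c>0$ do not depend on $n$. Spaces of measures, including the probability measures $\mathcal{P}(X)$, carry the weak topology. Spaces of continuous paths carry the supremum norm, and $\chi$ denotes an indicator. For a probability measure $\alpha$ and a finite measure $\beta$, put $\RR(\alpha\|\beta)=\int\log(d\alpha/d\beta)\,d\alpha$ if $\alpha\ll\beta$, and $\RR(\alpha\|\beta)=\infty$ otherwise. For a kernel $P$, the measure $\alpha(dx)P(x,dy)$ is written $\alpha\otimes P$, and $\top$ exchanges its two coordinates. Every Large Deviation Principle (LDP) below has speed $ND$, in the sense of \cite{DZ}.

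\section{Statement of the Model and Main Results}

Particle $j$ has the position $\theta^j=2\pi j/N\in\Sone$. Let $\CC:\Sone\times\Sone\to(0,\infty)$ be continuous and symmetric, and let $\bar\CC$ be its average. The variables $\{w^{jk}\}_{j<k}$ are independent and Bernoulli, with means $\rho_n\CC(\theta^j,\theta^k)$. We set $w^{kj}=w^{jk}$ and $w^{jj}=1$, and assume throughout that
\[
\rho_n\to0,\qquad D:=N\rho_n\to\infty .
\]
Apart from the symmetry, this is the graph of \cite{Mac}. Write
\[
L=\log D,\qquad \kappa^j=\sum_k w^{jk},\qquad \bar\kappa=\frac1N\sum_j\kappa^j,\qquad W^{jk}=\frac{w^{jk}}{\kappa^j}.
\]
For globally Lipschitz $G$ and $f$, the states $u^j\in\mathbb{R}^d$ evolve by
\begin{equation}\label{dyn}
\frac{du^j}{dt}=G(u^j)+\sum_k W^{jk}f(u^j,u^k).
\end{equation}

We first describe the directed network that is to be imitated. Divide $\Sone$ into finitely many arcs of positive length, indexed by $a\in S$, and let $a(j)$ be the arc that contains $\theta^j$. In the target network, a particle of population $a$ receives the proportion $p_{ab}$ of its input from population $b$. Assume that the stochastic matrix $p$ is irreducible, with invariant law $\bar p$, and that $p_{ab}>0$ implies $p_{ba}>0$. Its entropy production is
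\[
\sigma=\sum_{a,b:\,p_{ab}>0}\bar p_a\,p_{ab}\log\frac{p_{ab}}{p_{ba}}=\RR\big(\bar p\otimes p\,\|\,(\bar p\otimes p)^\top\big).
\]
Assume also that $p$ is not reversible, so that $0<\sigma<\infty$. The error at vertex $k$, and the mean error to depth $m$, are
\begin{equation}\label{err}
\varphi^k=\sum_{b}\Big|\sum_{l:\,a(l)=b}W^{kl}-p_{a(k)b}\Big|,\qquad
\Delta_m=\frac1m\sum_{s=0}^{m-1}\frac1N\sum_j(W^s\varphi)^j .
\end{equation}
Thus $\Delta_m$ is small when a typical particle, its inputs, their inputs, and so on for $m$ generations, have the prescribed proportions on average.

\begin{theorem}\label{T1}
Let $m_n\to\infty$ with $m_n/L\to\tau\in[0,\infty)$, and let $\eta_n\to0$ with $\eta_n=D^{-o(1)}$. Write $\mathcal{A}_n=\{\Delta_{m_n}\le\eta_n\}$.

(i) If $\tau\sigma<1$, then $(ND)^{-1}\log\PP(\mathcal{A}_n)\to-\bar\CC/2$.

(ii) If $\tau\sigma>1$, then $\PP(\mathcal{A}_n)\le\exp(-ND^{\tau\sigma-o(1)})$. If in addition $N\ge D^{\beta}$ for some fixed $\beta>\tau\sigma$, then
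\[
\PP(\mathcal{A}_n)=\exp\big(-ND^{\tau\sigma+o(1)}\big).
\]

(iii) Let $\{v_a\}_{a\in S}$ solve $\dot v_a=G(v_a)+\sum_bp_{ab}f(v_a,v_b)$, and start \eqref{dyn} from $u^j(0)=v_{a(j)}(0)$. There is $c>0$ such that
\[
\PP\Big(\frac1N\sum_j\sup_{t\le cL}\|u^j(t)-v_{a(j)}(t)\|\le D^{-c}\Big)\ge\exp\big(-(\bar\CC/2+o(1))ND\big).
\]
\end{theorem}

The directed model has no such threshold (Remark \ref{Rdir}). The time $cL$ in (iii) cannot be replaced by one of larger order, even for bounded $G$ and $f$ (Remark \ref{Rbdd}).

The second theorem shows that at fixed depth the symmetry changes the cost of a pattern but never forbids it. Define
\[
X_0=\Sone,\quad X_{m+1}=\Sone\times\mathcal{P}(X_m),\qquad
\xi^j_0=\theta^j,\quad \xi^j_{m+1}=\Big(\theta^j,\sum_kW^{jk}\delta_{\xi^k_m}\Big).
\]
The projection $X_1\to X_0$ forgets the measure, and $X_{m+1}\to X_m$ pushes the measure forward by the preceding projection. The projective limit $X$ is compact and metrizable. A point $\xi\in X$ consists of a position $\theta(\xi)$ and a consistent sequence of measures. By Kolmogorov's Theorem these measures define $P(\xi,\cdot)\in\mathcal{P}(X)$, which depends continuously on $\xi$. Each vertex gives a point $\xi^j\in X$, and
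\begin{equation}\label{PW}
P(\xi^j,\cdot)=\sum_kW^{jk}\delta_{\xi^k}.
\end{equation}
The nested empirical measure is $\hat\mu^n_*=N^{-1}\sum_j\delta_{\xi^j}$.

Let $\mathcal{E}$ be the set of $\alpha\in\mathcal{P}(X)$ that are reversible and ergodic for $P$. This means that $\alpha\otimes P$ is symmetric, and that $\alpha(A)\in\{0,1\}$ whenever $\alpha\otimes P(A\times A^c)=0$. For $\mu\in\mathcal{P}(X)$, write $\mu_\CC(d\xi,d\xi')=\CC(\theta(\xi),\theta(\xi'))\mu(d\xi)\mu(d\xi')$.

\begin{theorem}\label{T2}
The laws of $\hat\mu^n_*$ satisfy an LDP on $\mathcal{P}(X)$. The rate function is good, and equals
\[
I(\mu)=\frac12\Big(\bar\CC-\sum_{\alpha\in\mathcal{E}}\exp\big(-\RR(\alpha\otimes P\,\|\,\mu_\CC)\big)\Big)\le\frac{\bar\CC}2
\]
if $\theta$ is uniformly distributed under $\mu$, and $\infty$ otherwise.

Suppose that $u^j(0)=U(\theta^j)$ with $U$ continuous, and that $T$ is fixed. Then $N^{-1}\sum_j\delta_{u^j_{[0,T]}}=\Psi(\hat\mu^n_*)$ for a continuous map $\Psi$ that does not depend on $n$. These empirical measures of trajectories satisfy an LDP with good rate function $\nu\mapsto\inf\{I(\mu):\Psi(\mu)=\nu\}$.
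\end{theorem}

\subsection{Large Deviations of a Phase Model over Long Times}

The threshold can be seen directly in the dynamics. Consider real phases coupled with a lag that depends on the static positions,
\begin{equation}\label{phase}
\frac{du^j}{dt}=\sum_kW^{jk}\big(u^k-u^j+g(\theta^j,\theta^k)\big),\qquad u^j(0)=U(\theta^j).
\end{equation}
Here $U$ is continuous, and $g$ is Lipschitz with $g(\theta,\theta')=-g(\theta',\theta)$. This is the harmonic approximation to an overdamped Josephson array in a magnetic field, with damping proportional to the degree. We assume that the sum of $g$ around some cycle is nonzero, and scale $g$ so that
\begin{equation}\label{cyc}
\sup\Big\{\frac1q\sum_{i=0}^{q-1}g(\vartheta_i,\vartheta_{i+1})\;:\;q\ge1,\ \vartheta_i\in\Sone,\ \vartheta_q=\vartheta_0\Big\}=1.
\end{equation}
An example is $g(\theta,\theta')=\sin(\theta'-\theta)$.

Let $T=T_n\to\infty$, with $T=D^{o(1)}$ and $T/L\to\tau\in[0,\infty]$. Put $\gamma=T$ if $\tau<\infty$, and $\gamma=\sqrt{TL/2}$ if $\tau=\infty$. The rescaled trajectories and their empirical measure are
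\[
y^j(s)=\gamma^{-1}u^j(sT),\quad s\in[0,1],\qquad \hat\nu^n=\frac1N\sum_j\delta_{(\theta^j,y^j)}.
\]
Define the convex function $\ell(x)=x\log\frac{1+x}{1-x}$ for $|x|<1$, with $\ell=\infty$ elsewhere. It satisfies $\ell(x)\ge2x^2$, and $\ell(x)\sim2x^2$ as $x\to0$. Let $\KK_\tau$ be the compact convex set of absolutely continuous $y$ with $y(0)=0$ and
\[
|\dot y|\le1\quad(\tau=0),\qquad
\int_0^1\ell(\dot y)\,ds\le\frac1\tau\quad(0<\tau<\infty),\qquad
\int_0^1\dot y^2\,ds\le1\quad(\tau=\infty).
\]
The last of these is the ball in Strassen's law of the iterated logarithm \cite{Str}.

\begin{theorem}\label{T3}
Under these assumptions, the laws of $\hat\nu^n$ satisfy an LDP on $\mathcal{P}(\Sone\times C([0,1],\mathbb{R}))$. The rate function is good, and equals
\[
H(\nu)=\frac12\iint\CC(\theta,\theta')\,\chi\{y\neq0\text{ or }y'\neq0\}\,\nu(d\theta,dy)\,\nu(d\theta',dy')
\]
if $\theta$ is uniformly distributed under $\nu$ and $\nu(y\in\KK_\tau)=1$, and $\infty$ otherwise.
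\end{theorem}

For instance, take $\CC\equiv1$ and $0<\tau<\infty$, and let $x_\tau\in(0,1)$ solve $\ell(x_\tau)=1/\tau$. The paths $y^j$ are then uniformly bounded. By contraction, the mean frequency $(NT)^{-1}\sum_ju^j(T)$ has the rate function
\[
\frac12-\frac12\Big(1-\frac{|x|}{x_\tau}\Big)^2\quad\text{for }|x|\le x_\tau,\qquad \infty\quad\text{for }|x|>x_\tau .
\]

\section{Proof of Theorem \ref{T3}}

For a given graph, $Y_0,Y_1,\ldots$ denotes the walk with transition matrix $W$, and $\mathbf{E}_j$ is its expectation when $Y_0=j$. The walk is reversible with respect to $\varpi^j=\kappa^j/(N\bar\kappa)$. If $\lambda_0$ is the uniform law on a set $A\subseteq I_n$, then
\begin{equation}\label{budget}
\RR(\lambda_0\|\varpi)\le\Lambda(A):=\log\frac{N\bar\kappa}{|A|\min_{j\in A}\kappa^j}.
\end{equation}

\subsection{Estimates for the random graph}\label{Sest}

For $B\subseteq I_n$, put $\Gamma(B)=(2N^2)^{-1}\sum_{j,k}\CC(\theta^j,\theta^k)\chi\{j\in B\text{ or }k\in B\}$.

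\begin{lemma}\label{Ldeg}
(a) For every $x\geq0$, $\PP(\bar\kappa\ge x)\le\exp(CND-Nx/2)$.

(b) Let $K_n\to\infty$ and $B_n=\{j:\kappa^j\le D/K_n\}$. For fixed $x\ge0$,
\[
\limsup\,(ND)^{-1}\log\PP(\Gamma(B_n)\ge x)\le-x.
\]
\end{lemma}

\begin{proof}
There are $N(\bar\kappa-1)/2$ edges between distinct vertices, and the exponential of this number has mean at most $e^{CND}$. This gives (a).

For (b), fix $B$ with $\Gamma(B)\ge x$. The number of these edges that meet $B$ is a sum of independent Bernoulli variables with mean $ND\,\Gamma(B)-O(D)$. It is at most $ND/K_n$ if $B_n=B$. Chernoff's bound with parameter $t=\sqrt{K_n}$ gives
\[
\PP(B_n=B)\le\exp\big(tND/K_n-(1-e^{-t})(NDx-O(D))\big)=e^{-(x-o(1))ND}.
\]
There are only $2^N=e^{o(ND)}$ sets $B$.
\end{proof}

All of our lower bounds use a new law $\QQ$ with independent edges. The entropy inequality states that $\log\PP(\mathcal{A})\ge-(\RR(\QQ\|\PP)+\log2)/\QQ(\mathcal{A})$. Hence
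\begin{equation}\label{tilt}
\QQ(\mathcal{A})\to1\quad\Longrightarrow\quad\log\PP(\mathcal{A})\ge-(1+o(1))\big(\RR(\QQ\|\PP)+\log2\big).
\end{equation}
The relative entropy is a sum over the pairs $j<k$. If the probability of a pair is changed from $\rho_n\CC$ to $\rho_ns$, with $s\ge0$ bounded, then its contribution is
\begin{equation}\label{pair}
\rho_n\big(s\log(s/\CC)-s+\CC\big)+O(\rho_n^2).
\end{equation}
In particular, every probability of order $o(\rho_n)$ costs $(1+o(1))\rho_n\CC$, the same as deleting the pair.

We will also need to label the vertices. Let $(\theta,i)$ be a random pair, with $\theta$ uniform and $i$ in a finite set. Draw $i(j)$ independently from the law of $i$ given $\theta\in[\theta^j,\theta^j+2\pi/N)$. By Chebyshev's inequality, the empirical measure of the $(\theta^j,i(j))$ converges in probability to the law of $(\theta,i)$. We can therefore fix outcomes for which it converges. We call this \emph{labeling according to} $(\theta,i)$.

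The next lemma plants a reversible chain in the graph.

\begin{lemma}\label{Lplant}
Fix $\epsilon\in(0,1)$. For each $n$, let $J\subseteq I_n$ be divided into blocks $\{J_x\}_{x\in Z}$ of sizes $N_x\geq1$, where $|Z|=D^{o(1)}$. Let $c_{xz}=c_{zx}\ge0$ be conductances such that
\[
c_x:=\sum_zc_{xz}\ge ND^\epsilon,\qquad q_{xz}:=\frac{c_{xz}}{N_xN_z}\le1.
\]
Under $\QQ$, let distinct vertices of $J_x$ and $J_z$ be joined independently with probability $q_{xz}$, and let no edge leave $J$. For $j\in J_x$, put $\varrho^j=\sum_z|\sum_{k\in J_z}W^{jk}-c_{xz}/c_x|$. Then, with $\QQ$-probability tending to one,
\begin{equation}\label{plant}
\frac1N\sum_{j\in J}(W^s\varrho)^j\le2D^{-\epsilon/4}\quad\text{for all }s\ge0.
\end{equation}
On this event, the blocks visited by the walk from $j$ can be coupled with the \emph{block chain}, which has transition probabilities $c_{xz}/c_x$. The probabilities of a disagreement within $s$ steps, summed over $j\in J$, are at most $NsD^{-\epsilon/4}$.
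\end{lemma}

\begin{proof}
Fix $j\in J_x$, and put $k=c_x/N_x\ge D^\epsilon$. Let $n_z=\sum_{l\in J_z}w^{jl}$. Its mean is $c_{xz}/N_x$, except for an error of at most one when $z=x$. Call $j$ bad if
\[
\Sigma:=\sum_z|n_z-c_{xz}/N_x|>\tfrac12kD^{-\epsilon/4}.
\]
If $j$ is not bad, then $\varrho^j\le2\Sigma/k\le D^{-\epsilon/4}$.

For each of the $2^{|Z|}$ choices of signs, $\sum_z\pm(n_z-\mathbb{E}^\QQ n_z)$ is a sum of independent centered variables, bounded by one, with total variance at most $k$. Also $kD^{-\epsilon/2}\ge\sqrt k\gg|Z|$. Bernstein's inequality therefore gives $\QQ(j\text{ is bad})\le e^{-\sqrt k/10}$ for large $n$. By Cauchy--Schwarz,
\[
\mathbb{E}^\QQ[\kappa^j\chi\{j\text{ is bad}\}]\le2ke^{-\sqrt k/20}=o(1/D),
\]
uniformly in $j$. So, with probability tending to one, the degrees of the bad vertices sum to at most $N/D$.

Since $\kappa^j\ge1$ and the degrees are invariant for $W$, we have $\sum_j(W^s)^{jl}\le\sum_j\kappa^j(W^s)^{jl}=\kappa^l$. As $\varrho\le2$, the left side of \eqref{plant} is at most $D^{-\epsilon/4}+2/D$. For the last claim, couple each step optimally. A first disagreement then occurs from vertex $l$ with probability $\varrho^l/2$.
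\end{proof}

\subsection{The upper bound}

Let $\mathsf{N}_t$ be a Poisson process of rate one, independent of the walk. The solution of \eqref{phase} is
\begin{equation}\label{rep}
u^j(t)=\mathbf{E}_j\Big[U(\theta^{Y_{\mathsf{N}_t}})+\sum_{s<\mathsf{N}_t}g(\theta^{Y_s},\theta^{Y_{s+1}})\Big].
\end{equation}

\begin{lemma}\label{Lspeed}
Suppose that $U=0$, and that $g$ is antisymmetric with $|g|\le1$. On any undirected graph, the average $u_A=|A|^{-1}\sum_{j\in A}u^j$ over a nonempty set $A$ satisfies
\[
\int_0^\infty\ell(\dot u_A(t))\,dt\le\Lambda(A).
\]
\end{lemma}

\begin{proof}
Let $\lambda_t$ be the law of $Y_{\mathsf{N}_t}$ when $Y_0$ is uniform on $A$, and let $F_t=\lambda_t\otimes W$. By \eqref{rep}, $\dot u_A(t)=\sum_{j,k}F_t^{jk}g(\theta^j,\theta^k)$. For $t>0$, the law $\lambda_t$ is positive on every component that meets $A$, and reversibility gives
\[
-\frac d{dt}\RR(\lambda_t\|\varpi)=\sum_{j,k}F^{jk}_t\log\frac{\lambda^j_t/\varpi^j}{\lambda^k_t/\varpi^k}=\RR(F_t\|F_t^\top).
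\]
Given a pair $(j,k)$, toss a $\pm1$ coin with mean $g(\theta^j,\theta^k)$. The coin has mean $\dot u_A$ under $F_t$, and mean $-\dot u_A$ under $F_t^\top$. The relative entropy of these two coins is $\ell(\dot u_A)$. By the data processing inequality, it is at most $\RR(F_t\|F_t^\top)$. Integrate over $t$ and use \eqref{budget}.
\end{proof}

For the rest of this section, $K_n=\min(T,L)$, and $B_n$ is as in Lemma \ref{Ldeg}.

\begin{lemma}\label{Lpaths}
Fix $\delta>0$. Uniformly over graphs with $\bar\kappa\le K_nD$, all but $o(N)$ vertices have the following two properties. The path $y^j$ is within $\delta$ of $\KK_\tau$. If $j\notin B_n$, then $\|y^j\|\le\delta$.
\end{lemma}

\begin{proof}
We first reduce to the setting of Lemma \ref{Lspeed}. Let $V(\theta)$ be the supremum of $\sum_{i<q}(g(\vartheta_i,\vartheta_{i+1})-1)$ over all $q\ge0$ and all sequences with $\vartheta_0=\theta$. Closing the sequence into a cycle and using \eqref{cyc}, we see that $0\le V\le1+\sup|g|$. The function $g(\theta,\theta')+V(\theta')-V(\theta)$ is at most one by the definition of $V$. It is antisymmetric, so it is also at least $-1$. By \eqref{rep}, replacing $g$ by this function and $U$ by zero changes $u^j$ by a bounded amount. Since $\gamma\to\infty$, we may assume that $|g|\le1$ and $U=0$. In particular $|\dot u^j|\le1$.

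Next we show that all but $o(N)$ of the paths are within $o(1)$ of a fixed compact set. If $\tau<\infty$, they are all $1$-Lipschitz. If $\tau=\infty$, take distinct integers $t,t'\in[0,T+1]$, and let $A$ be the set of $j$ such that $u^j(t)-u^j(t')>\sqrt{L|t-t'|}$. If $A$ is nonempty, Lemma \ref{Lspeed} and $\ell(x)\ge2x^2$ give $\Lambda(A)\ge2L$, so that $|A|\le NK_n/D$. These $O(T^2)$ sets contain $o(N)$ vertices in total. For any other vertex, the linear interpolation of $u^j$ at integer times rescales to a path with a bounded H\"older constant of order $1/2$. This path is within $2/\gamma$ of $y^j$.

The remaining paths are therefore covered by a fixed finite family of balls of diameter $\delta/2$. Group the vertices according to their ball, and according to whether they lie in $B_n$. Discard the groups with fewer than $N/K_n$ members. For a surviving group $A$, the average path $y_A$ lies in the same ball, and Lemma \ref{Lspeed} gives
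\[
\frac{2\gamma^2}T\int_0^1\dot y_A^2\,ds\le T\int_0^1\ell\Big(\frac\gamma T\dot y_A\Big)ds\le\Lambda(A)\le L+2\log K_n=(1+o(1))L.
\]
If $\tau>0$, it follows that $(1-o(1))y_A\in\KK_\tau$. If $\tau=0$, then $y_A\in\KK_0$ already. This proves the first property. If $A\cap B_n=\emptyset$, then $\Lambda(A)\le3\log K_n=o(\gamma^2/T)$. Hence $\|y_A\|\to0$, which proves the second.
\end{proof}

The integrand that defines $H$ is lower semicontinuous, and the measures with $H<\infty$ form a compact set. So $H$ is a good rate function.

Let $F$ be closed, and let $0\le x<\inf_FH$. We claim that for large $n$, every graph with $\hat\nu^n\in F$ and $\bar\kappa\le K_nD$ has $\Gamma(B_n)\ge x$. Suppose that there is a sequence of counterexamples. By Lemma \ref{Lpaths}, along a subsequence $\hat\nu^n$ converges to some $\nu\in F$ with $H(\nu)<\infty$. We may also assume that $N^{-1}\sum_{j\notin B_n}\delta_{(\theta^j,y^j)}$ converges. By the same lemma, its limit $\nu'\le\nu$ is carried by $\{y=0\}$. Therefore
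\[
\Gamma(B_n)\to\frac12\Big(\bar\CC-\iint\CC\,d\nu'd\nu'\Big)\ge H(\nu)>x,
\]
which is a contradiction. The claim and Lemma \ref{Ldeg} give the upper bound in Theorem \ref{T3}.

\subsection{The lower bound}

Call $y\in\KK_\tau$ simple if it is piecewise linear, has nonzero slopes, and satisfies the inequality defining $\KK_\tau$ strictly. Simple paths are dense in $\KK_\tau$: interpolate linearly, multiply by a factor slightly less than one, and perturb any zero slopes.

Let $H(\nu)<\infty$, and let $O$ be an open neighborhood of $\nu$. Moving each nonzero path to a nearby simple path, chosen from a finite net, does not change $H$. We may thus assume that under $\nu$ we have $y=y_i$ for a random index $i\in\{0,\ldots,r\}$. Here $y_0=0$, and $y_1,\ldots,y_r$ are simple and have positive probability. Label the vertices according to $(\theta,i)$. Using \eqref{cyc}, fix a cycle of positions whose mean lag $\bar g$ is so close to one that the law of $(\theta,\bar gy)$ also belongs to $O$.

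\medskip\noindent\emph{The hubs.} Extend each simple path linearly beyond $s=1$. By the strict inequalities, there is $\epsilon\in(0,1/4)$ such that, for all large $n$ and all $1\le i\le r$,
\begin{equation}\label{slack}
T\int_0^{1+\epsilon}\ell\Big(\frac\gamma T\dot y_i\Big)ds\le(1-4\epsilon)L.
\end{equation}
For each $y=y_i$ with $i\geq1$, we build a separate chain of blocks, called levels. Put
\[
\psi(s)=\int_0^s|\dot y|,\qquad s_k=\psi^{-1}(k/\gamma),\qquad x_k=\frac\gamma T|\dot y(s_k)|,\qquad k_*=\lfloor\gamma\psi(1+\epsilon)\rfloor,
\]
using right derivatives at the corners. The numbers $x_k$ are positive and bounded away from one.

Assign points $\vartheta_1,\ldots,\vartheta_{k_*}$ of the cycle to the levels $1,\ldots,k_*$. To pass from $\vartheta_k$ to $\vartheta_{k+1}$, move one step forwards around the cycle if $\dot y(s_k)>0$, and one step backwards otherwise. Then
\begin{equation}\label{Phi}
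\Phi(k):=\sum_{1\le l<k}g(\vartheta_l,\vartheta_{l+1})=\gamma\bar g\,y(s_k)+O(1).
\end{equation}
Level $k\ge1$ consists of $\lfloor N/T^4\rfloor$ vertices within distance $T^{-2}$ of $\vartheta_k$. These hubs number $O(N/T^3)$ in total, so they can be chosen to be distinct. Level $0$ consists of the other vertices with label $i$. The nonzero conductances are
\[
c_{0,1}=ND^\epsilon,\qquad c_{1,2}=ND^{2\epsilon},\qquad c_{k,k+1}=\frac{1+x_k}{1-x_k}\,c_{k-1,k}\quad(2\le k<k_*).
\]

A linear piece of $y$ of length $h$, on which $\gamma|\dot y|/T=x$, accounts for $Txh+O(1)$ levels. It therefore adds $Th\,\ell(x)+O(1)$ to the logarithm of the conductance. By \eqref{slack}, all conductances are at most $ND^{1-\epsilon}$. The edge probabilities of Lemma \ref{Lplant} are thus $O(\rho_nT^8D^{-\epsilon})=o(\rho_n)$.

Let $J$ be the union of the levels of all $r$ chains, and define $\QQ$ on the pairs that meet $J$ as in that lemma. The pairs outside $J$ keep their original probabilities. By \eqref{pair},
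\begin{equation}\label{costH}
\RR(\QQ\|\PP)=(H(\nu)+o(1))ND.
\end{equation}

\medskip\noindent\emph{The motion of the block chain.} Let $\Xi_t$ be the block chain after $\mathsf{N}_t$ steps, started at level $0$. Its drift is $x_k$ at the levels $2\le k<k_*$, and is larger than $x_k$ at the levels $k=0,1$. Until it reaches $k_*$, we can write
\[
\Xi_t=\int_0^tx_{\Xi_{t'}}\,dt'+\mathsf{A}_t+\mathsf{M}_t.
\]
Here $\mathsf{M}$ is a martingale, and $\mathsf{A}$ is continuous, nondecreasing, and grows only while $\Xi\le1$. At those times $\mathsf{A}_t\le1+|\mathsf{M}_t|$. Doob's inequality gives $\mathbf{E}\sup_{t\le T}\mathsf{M}_t^2\le4T=o(\gamma^2)$. So, in probability and uniformly up to the hitting time, $\Xi_{sT}/\gamma$ is within $o(1)$ of
\[
z(s):=\gamma^{-1}\int_0^{sT}x_{\Xi_t}\,dt,\qquad s\le1.
\]
Let $\beta=|\dot y|\circ\psi^{-1}$, which is a positive step function. Then $\dot z(s)=\beta(\Xi_{sT}/\gamma)$, and the derivative of $\psi^{-1}(z(s))$ is $\beta(\Xi_{sT}/\gamma)/\beta(z(s))$. This ratio is bounded, and it equals one unless $z(s)$ is within $o(1)$ of a jump of $\beta$. Since $\dot z\ge\min\beta>0$, the exceptional times have length $o(1)$. It follows that, with probability tending to one, the chain does not reach $k_*$ by time $T$, and that $\Xi_{sT}/\gamma\to\psi(s)$ uniformly in probability. By \eqref{Phi} and bounded convergence,
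\begin{equation}\label{lln}
\sup_{s\le1}\big|\gamma^{-1}\mathbf{E}\,\Phi(\Xi_{sT})-\bar g\,y(s)\big|\to0.
\end{equation}

\medskip\noindent\emph{The trajectories.} Take a graph satisfying \eqref{plant}, and couple the walk from a vertex of level $0$ with $\Xi$. Let $\mathcal{F}$ be the event that, within $\mathsf{N}_T$ steps, the coupling fails or $\Xi$ returns to level $0$. Each step causes a return with probability at most $D^{-\epsilon}$. Since $g$ is antisymmetric and Lipschitz, for $t\le T$,
\[
\Big|\sum_{s<\mathsf{N}_t}g(\theta^{Y_s},\theta^{Y_{s+1}})-\Phi(\Xi_t)\Big|\le C\big(1+\mathsf{N}_TT^{-2}+\mathsf{N}_T\,\chi\{\mathcal{F}\}\big).
\]
Condition on $\mathsf{N}_T$ and apply Lemma \ref{Lplant}. The expectation of the right side, averaged over the starting vertex, is $O(1+T^2D^{-\epsilon/4})=O(1)$. By \eqref{rep} and \eqref{lln}, all but $o(N)$ of the vertices with label $i\ge1$ satisfy $\|y^j-\bar gy_i\|=o(1)$.

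It remains to treat the label $0$, if it has positive probability. With $\QQ$-probability tending to one, $\bar\kappa\le K_nD$ by Markov's inequality, and all but $o(N)$ of the vertices outside $J$ have degree at least $cD$ by Chebyshev's inequality. By Lemma \ref{Lpaths}, all but $o(N)$ of their paths tend to zero.

We conclude that $\QQ(\hat\nu^n\in O)\to1$. The lower bound follows from \eqref{tilt} and \eqref{costH}, and Theorem \ref{T3} is proved.\qed

\section{Proof of Theorems \ref{T1} and \ref{T2}}

\subsection{The threshold depth}

In this subsection $m=m_n$. The first lemma holds for every undirected graph in $\mathcal{A}_n$.

\begin{lemma}\label{Lsecond}
Fix $\epsilon>0$. Uniformly over graphs in $\mathcal{A}_n$ and sets $A$ with $|A|\ge\epsilon N$,
\[
\Lambda(A)\ge(\sigma-o(1))m.
\]
In particular, $\bar\kappa\ge e^{(\sigma-o(1))m}$ on $\mathcal{A}_n$.
\end{lemma}

\begin{proof}
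Let $\lambda_s$ be the law of $Y_s$ when $Y_0$ is uniform on $A$. On every edge $W^{jk}/W^{kj}=\varpi^k/\varpi^j$, so
\[
\RR(\lambda_s\|\varpi)-\RR(\lambda_{s+1}\|\varpi)=\RR\big(\lambda_s\otimes W\,\|\,(\lambda_{s+1}\otimes W)^\top\big).
\]
Let $F$ be the law of $(a(Y_s),a(Y_{s+1}))$ averaged over $0\le s<m$, and let $\tilde F$ be its average over $1\le s\le m$. Sum the identity over $0\le s<m$. By \eqref{budget}, data processing and the joint convexity of relative entropy,
\[
\Lambda(A)\ge m\,\RR(F\|\tilde F^\top).
\]
The two marginals of $F$ differ by at most $2/m$ in $\ell^1$, and so do $F$ and $\tilde F$. Write $F_a=\sum_bF_{ab}$. By \eqref{err},
\[
\sum_{a,b}|F_{ab}-F_ap_{ab}|\le\Delta_m/\epsilon\le\eta_n/\epsilon.
\]
Since $\bar p$ is the only invariant law of $p$, both $F$ and $\tilde F$ converge to $\bar p\otimes p$ along any sequence of such graphs and sets. The first claim follows from the lower semicontinuity of relative entropy. For the second, note that $\Lambda(I_n)\le\log\bar\kappa$.
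\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Upper bounds.} If $\tau\sigma>1$, combine Lemma \ref{Lsecond} with Lemma \ref{Ldeg}(a).

For (i), take $K_n=m$ in Lemma \ref{Ldeg}, and consider a graph in $\mathcal{A}_n$ with $\bar\kappa\le mD$. If $A=I_n\setminus B_n$ had at least $\epsilon N$ members, then $\Lambda(A)\le\log(m^2/\epsilon)$. This contradicts Lemma \ref{Lsecond} for large $n$. Hence $\Gamma(B_n)\ge\bar\CC/2-C\epsilon$. Apply Lemma \ref{Ldeg} and let $\epsilon\to0$.

\emph{Lower bounds.} Fix a small $\epsilon>0$, and write $h_{ab}=\log(p_{ab}/p_{ba})$ when $p_{ab}>0$. Let $Z$ be the set of pairs $(a,z)$, where $a\in S$, the number $z$ is a sum of at most $m$ terms of the form $h_{bb'}$, and
\[
-\epsilon L\le z\le(\tau\sigma+\epsilon)L.
\]
Then $|Z|\le|S|(m+1)^{|S|^2}=D^{o(1)}$. Join $(a,z)$ to $(b,z+h_{ab})$ with conductance
\[
ND^{2\epsilon}e^zp_{ab}=ND^{2\epsilon}e^{z+h_{ab}}p_{ba}.
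\]
The equality shows that the conductances are symmetric. If $(b,z+h_{ab})\notin Z$, add this conductance to the loop at $(a,z)$ instead, and call $(a,z)$ a boundary state. In all cases $c_{(a,z)}=ND^{2\epsilon}e^z\ge ND^\epsilon$.

For $z\ne0$, let the block $(a,z)$ consist of $\lfloor N/(L|Z|)\rfloor$ vertices of population $a$. Let the block $(a,0)$ be the rest of that population. The edge probabilities of Lemma \ref{Lplant} satisfy
\begin{equation}\label{qmax}
q\le N^{-1}D^{\tau\sigma+3\epsilon+o(1)}.
\end{equation}
If $\tau\sigma+3\epsilon<1$, they are $o(\rho_n)$, and \eqref{pair} gives $\RR(\QQ\|\PP)=(\bar\CC/2+o(1))ND$. Under the additional hypothesis in (ii), they are at most one provided that $\tau\sigma+3\epsilon<\beta$. Changing the probability of a pair from $q_0$ to $q$ costs at most $q\log^+(q/q_0)-\log(1-q_0)$. In that case \eqref{qmax} therefore gives $\RR(\QQ\|\PP)\le ND^{\tau\sigma+3\epsilon+o(1)}$.

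A uniformly chosen vertex lies in a block with $z\ne0$ with probability at most $1/L$, which may exceed $\eta_n$. To obtain an error that is a negative power of $D$, we now shrink these blocks to the size $\lfloor ND^{-\epsilon}/|Z|\rfloor$, and return the other vertices to the blocks $(a,0)$. This replaces $3\epsilon$ by $5\epsilon$ in \eqref{qmax} and in the two conditions and entropy bounds that follow it. We use this smaller choice from now on. The walk then starts in a block $(a,0)$ with probability at least $1-D^{-\epsilon}$.

Started from $(a,0)$, and until it meets a boundary state, the block chain is $(a_s,z_s)$. Here $a_s$ is the Markov chain with matrix $p$, and $z_s=\sum_{i<s}h_{a_ia_{i+1}}$. The function $a\mapsto\sum_bp_{ab}h_{ab}-\sigma$ has mean zero under $\bar p$, so it lies in the range of $1-p$. Hence $z_s-\sigma s$ is the sum of a bounded term and a martingale with bounded increments. As $m=O(L)$, Azuma's inequality shows that
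\[
\max_{s\le m}|z_s-\sigma s|\le\epsilon L/2
\]
except with probability at most $D^{-c}$. On this event the chain meets no boundary state at the times $s<m$.

At a vertex $k$ whose block is not a boundary state, $\varphi^k\le\varrho^k$. Everywhere, $\varphi^k\le2$. Lemma \ref{Lplant} now yields $c_1>0$ such that, with $\QQ$-probability tending to one,
\begin{equation}\label{poly}
\frac1N\sum_j(W^s\varphi)^j\le D^{-c_1}\quad\text{for all }s<m.
\end{equation}
This implies $\mathcal{A}_n$ for large $n$. The lower bounds in (i) and (ii) follow from \eqref{tilt}, on letting $\epsilon\to0$.

\emph{Part (iii).} Use the same construction with $m=\lfloor L/(2\sigma)\rfloor$. Let $x^j(t)=\|u^j(t)-v_{a(j)}(t)\|$. The Lipschitz conditions give a constant $C$ such that, entrywise and for $t\le T$,
\[
x(t)\le C\int_0^t(1+W)x(t')\,dt'+CTe^{CT}\varphi.
\]
Iterating, we get $\sup_{t\le T}x(t)\le CTe^{2CT}e^{CTW}\varphi$. Expand the matrix exponential. Use \eqref{poly} for the terms with $s<m$, and $\varphi\le2$ for the others. The result is
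\[
\frac1N\sum_j\sup_{t\le T}x^j(t)\le CTe^{2CT}\big(e^{CT}D^{-c_1}+2e^{eCT-m}\big).
\]
For $T=cL$ with $c$ small, this is eventually at most $D^{-c}$. Apply \eqref{tilt}.
\end{proof}

\begin{remark}\label{Rdir}
In the directed model of \cite{Mac}, the rows of $w$ are independent. In row $k$, change the probability of each edge from population $b$ to $\sqrt D\,p_{a(k)b}/N_b$, where $N_b$ is the size of that population. By Chebyshev's inequality, $\varphi^k\le D^{-1/8}$ with probability tending to one. Apply \eqref{tilt} and \eqref{pair} to each row and multiply. With probability at least $e^{-(\bar\CC+o(1))ND}$, we then have $\Delta_m\le D^{-1/8}$ for all $m$ at once.
\end{remark}

\begin{remark}\label{Rbdd}
Consider $\dot u^j=\sum_kW^{jk}\tanh(u^k-u^j+g^{jk})$ with $u^j(0)=0$, where $g$ is antisymmetric and $|g|\le1$. On any undirected graph and for any $\lambda\in\mathbb{R}$,
\[
\frac d{dt}\sum_j\kappa^je^{\lambda u^j}=\frac\lambda2\sum_{j,k}w^{jk}\big(e^{\lambda u^j}-e^{\lambda u^k}\big)\tanh(u^k-u^j+g^{jk})\le\frac{\lambda^2}2\sum_j\kappa^je^{\lambda u^j}.
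\]
Indeed, pairs with $|u^j-u^k|\ge1$ make a nonpositive contribution, and for the others $|e^{\lambda u^j}-e^{\lambda u^k}|\le\frac{|\lambda|}2(e^{\lambda u^j}+e^{\lambda u^k})$. So the fraction of particles with $|u^j(T)|\ge x$ is at most $2\bar\kappa e^{-x^2/(2T)}$.

Now take three populations in a cycle, with $p_{a,a+1}=2/3$ and $p_{a,a-1}=1/3$. Let $g^{jk}=\pm1$ if $a(k)=a(j)\pm1$, and $g^{jk}=0$ otherwise. With the population as a static coordinate, this is a system \eqref{dyn} with bounded Lipschitz coefficients. The phases of the directed network are $v_a(t)=t\tanh(1)/3$. Following them until time $T$ requires $\bar\kappa\ge e^{cT}$. By Lemma \ref{Ldeg}(a), this has infinite cost at speed $ND$ when $T/L\to\infty$.
\end{remark}

\subsection{The LDP at fixed depth}

Let $\Omega$ be the set of symmetric measures on $X\times X$ of the form $\alpha\otimes P$, with $\alpha$ finite and possibly zero. It is closed because $P$ is continuous. By \eqref{PW}, it contains the edge measure
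\[
\hat\omega^n=\frac1{ND}\sum_{j,k}w^{jk}\delta_{(\xi^j,\xi^k)}.
\]
If $\theta$ is uniform under $\mu$, and $\omega\in\Omega$ has a density $q$ with respect to $\mu_\CC$, put
\[
\mathcal{J}(\mu,\omega)=\frac12\int(q\log q-q+1)\,d\mu_\CC.
\]
Otherwise put $\mathcal{J}=\infty$. For uniform $\theta$ and $\omega\in\Omega$, the variational formula for relative entropy gives
\begin{equation}\label{var}
\mathcal{J}(\mu,\omega)=\sup_h\mathcal{J}_h(\mu,\omega),\qquad \mathcal{J}_h(\mu,\omega):=\frac12\int h\,d\omega-\frac12\int(e^h-1)\,d\mu_\CC.
\end{equation}
The supremum is over continuous $h$, which may be taken to be symmetric by concavity. Thus $\mathcal{J}$ is lower semicontinuous. Its level sets are compact, since $h=1$ bounds the mass of $\omega$.

\begin{lemma}\label{Lformula}
For every $\mu\in\mathcal{P}(X)$, $\inf_\omega\mathcal{J}(\mu,\omega)=I(\mu)$.
\end{lemma}

\begin{proof}
We may assume that $\theta$ is uniform under $\mu$. By the ergodic theorem, distinct elements of $\mathcal{E}$ are mutually singular. Suppose that $\omega=\sum_it_i\,\alpha_i\otimes P$ is a finite measure, where the $\alpha_i\in\mathcal{E}$ are distinct and $t_i>0$. Then
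\[
2\mathcal{J}(\mu,\omega)=\bar\CC+\sum_i\big(t_i\log t_i-t_i+t_iR_i\big),\qquad R_i=\RR(\alpha_i\otimes P\|\mu_\CC).
\]
The infimum of the $i$th term over $t_i$ is $-e^{-R_i}$. Taking finite families gives $\inf_\omega\mathcal{J}\le I$. For the converse, it suffices to show that every nonzero $\omega\in\Omega$ with $\omega\ll\mu\otimes\mu$ is such a countable sum.

Normalize $\omega=\alpha\otimes P$ to have mass one. A measure that has a density with respect to a product measure also has a density with respect to the product of its marginals. Hence $\omega\ll\alpha\otimes\alpha$. By symmetry, the sets $A$ with $\omega(A\times A^c)=0$ form a $\sigma$-algebra. Suppose that its nonatomic part $B$ had $\alpha(B)>0$. For any $r$, divide $B$ into $r$ sets $B_i$ of equal measure from this $\sigma$-algebra. The set $\bigcup_iB_i\times B_i$ has $\omega$-measure $\alpha(B)$, and $\alpha\otimes\alpha$-measure at most $1/r$. This contradicts absolute continuity. So $X$ is, up to a null set, a countable union of atoms. The normalized restrictions of $\alpha$ to these atoms belong to $\mathcal{E}$.
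\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Upper bound.} Fix a continuous symmetric $h$ and $\epsilon\in(0,1)$. Choose a partition of $X$ into $M$ Borel cells, and a symmetric $\bar h$ that is constant on products of cells, with $h\le\bar h\le h+\epsilon$. Then $\mathcal{J}_h\le\mathcal{J}_{\bar h}+C\epsilon$. For any deterministic assignment of vertices to cells, with corresponding values $\bar h^{jk}$,
\[
\mathbb{E}\exp\Big(\sum_{j<k}\big[w^{jk}\bar h^{jk}-\rho_n\CC(\theta^j,\theta^k)(e^{\bar h^{jk}}-1)\big]\Big)\le1.
\]
When each $j$ is assigned to the cell of $\xi^j$, the exponent equals $ND\,\mathcal{J}_{\bar h}(\hat\mu^n_*,\hat\omega^n)+O(N)$. There are $M^N=e^{o(ND)}$ assignments. Summing over them, and then letting $\epsilon\to0$, we obtain
\[
\mathbb{E}\exp\big(ND\,\mathcal{J}_h(\hat\mu^n_*,\hat\omega^n)\big)\le e^{o(ND)}.
\]

Each $\mathcal{J}_h$ is continuous, $\hat\omega^n$ lies in the closed set $\Omega$, and the positions become uniform deterministically. By \eqref{var} and Markov's inequality, if $x<\mathcal{J}(\mu,\omega)$, then some neighborhood of $(\mu,\omega)$ has probability at most $e^{-(x-o(1))ND}$. A finite covering gives the upper bound on compact sets. The mass of $\hat\omega^n$ is $\bar\kappa/D$, so Lemma \ref{Ldeg}(a) extends the bound to closed sets. Projecting onto $\mu$ and using Lemma \ref{Lformula}, we get the upper bound for $\hat\mu^n_*$ and the goodness of $I$.

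\emph{Lower bound.} Let $d_0(\xi,\xi')$ be the distance between the positions. Let $d_{s+1}$ be $d_0$ plus the Wasserstein distance, with cost $d_s$, between $P(\xi,\cdot)$ and $P(\xi',\cdot)$. These bounded pseudometrics increase with $s$, and their Wasserstein distances generate the topology of $\mathcal{P}(X)$.

Fix $(\mu,\omega)$ with $\mathcal{J}(\mu,\omega)<\infty$, a depth $r\ge1$, and $\epsilon>0$. Divide $X$ into finitely many nonempty Borel cells $E_a$ of $d_r$-diameter at most $\epsilon$, such that $\log\CC$ varies by at most $\epsilon$ on each product of cells. Pick $\zeta_a\in E_a$, and write
\[
\mu_a=\mu(E_a),\qquad \omega_{ab}=\omega(E_a\times E_b),\qquad\omega_a=\sum_b\omega_{ab}.
\]
Note that $\omega_a>0$ implies $\mu_a>0$. Put $p_{ab}=\omega_{ab}/\omega_a$ if $\omega_a>0$, and $p_{ab}=P(\zeta_a,E_b)$ otherwise. In both cases the row $p_{a\cdot}$ is an average of the rows $P(\xi,E_\cdot)$ over $\xi\in E_a$. So for $s<r$, the measure $\sum_bp_{ab}\delta_{\zeta_b}$ is within $2\epsilon$ of $P(\zeta_a,\cdot)$ in the Wasserstein distance with cost $d_s$.

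Label the vertices according to the position and cell of a point with law $\mu$. For each $a$ and $1\le i\le r$, form a block $(a,i)$ from $\lfloor N/L\rfloor$ vertices within $\epsilon$ of $\theta(\zeta_a)$, choosing these blocks to be disjoint, and relabel its vertices $a$. If $\mu_a>0$, the other vertices with label $a$ form the block $(a,0)$. For large $n$, the label $a(j)$ of every vertex satisfies $d_0(\xi^j,\zeta_{a(j)})\le2\epsilon$. Define $\QQ$ by Lemma \ref{Lplant}, with the conductances
\[
c_{(a,0),(b,0)}=ND\,\omega_{ab},\qquad
c_{(a,i),(b,i+1)}=ND^{\frac{i+1}{r+2}}p_{ab},\qquad
c_{(a,r),(a,r)}=ND^{\frac{r+1}{r+2}}.
\]
The middle formula applies for $1\le i<r$, and also for $i=0$ when $\omega_a=0$. All other conductances are zero, apart from those required by symmetry.

From any block $(a,i)$ with $i<r$, the next label of the block chain has the law $p_{a\cdot}+o(1)$. The second coordinate changes by at most one along each edge, and it is zero for all but $o(N)$ vertices. Define $\varphi$ by \eqref{err}, with the present labels and matrix. By \eqref{plant}, for every $s<r$, $N^{-1}\sum_j(W^s\varphi)^j\to0$ in $\QQ$-probability.

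The distances $x^j_s=d_s(\xi^j,\zeta_{a(j)})$ satisfy $x_0\le2\epsilon$. By \eqref{PW} and the triangle inequality,
\[
x_{s+1}\le4\epsilon+Wx_s+C\varphi\qquad(s<r).
\]
Iterate this and average over $j$. With $\QQ$-probability tending to one, the Wasserstein distance with cost $d_r$ between $\hat\mu^n_*$ and $\mu$ is at most $(4r+4)\epsilon$.

Finally we compute the cost. A pair in the blocks $(a,0)$ and $(b,0)$ has probability $(1+o(1))\rho_n\omega_{ab}/(\mu_a\mu_b)$, and every other pair has probability $o(\rho_n)$. The number $\omega_{ab}/(\mu_a\mu_b)$ is the average of $d\omega/d(\mu\otimes\mu)$ over $E_a\times E_b$. By \eqref{pair}, Jensen's inequality for $x\log x$, and the bound on the variation of $\log\CC$,
\[
\limsup\,(ND)^{-1}\RR(\QQ\|\PP)\le\mathcal{J}(\mu,\omega)+\epsilon\,\omega(X\times X).
\]
Given a neighborhood of $\mu$, choose $r$ first and then let $\epsilon\to0$. The lower bound follows from \eqref{tilt} and Lemma \ref{Lformula}.

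\emph{The push-forward map.} Since $P$ is continuous, the equation
\[
\dot u_t(\xi)=G(u_t(\xi))+\int f(u_t(\xi),u_t(\xi'))\,P(\xi,d\xi'),\qquad u_0(\xi)=U(\theta(\xi)),
\]
is a globally Lipschitz differential equation in the Banach space $C(X,\mathbb{R}^d)$. It has a unique solution, and $\xi\mapsto u_{[0,T]}(\xi)$ is continuous. By \eqref{PW} and uniqueness for \eqref{dyn}, $u^j(t)=u_t(\xi^j)$. Let $\Psi(\mu)$ be the image of $\mu$ under this map. Then $\Psi$ is continuous, and the contraction principle \cite[Theorem 4.2.1]{DZ} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BOPR} R. Baldasso, R. I. Oliveira, A. Pereira and G. Reis. Large deviations for marked sparse random graphs with applications to interacting diffusions. arXiv:2204.08789.
\bibitem{BC} C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probab. Theory Related Fields} 163, 2015.
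\bibitem{CD} L.-P. Chaintron and A. Diez. Mean-field limits \`a la Tanaka and large deviations for particle systems with network interactions. arXiv:2510.04894.
\bibitem{CDG} F. Coppini, H. Dietert and G. Giacomin. A law of large numbers and large deviations for interacting diffusions on Erd\H{o}s--R\'enyi graphs. \emph{Stoch. Dyn.} 20, 2020.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\bibitem{DAM} K. Doku-Amponsah and P. M\"orters. Large deviation principles for empirical measures of colored random graphs. \emph{Ann. Appl. Probab.} 20, 2010.
\bibitem{DM} P. Dupuis and G. S. Medvedev. The large deviation principle for interacting dynamical systems on random graphs. arXiv:2007.13899.
\bibitem{GMM} S. Gou\"ezel, F. Math\'eus and F. Maucourant. Sharp lower bounds for the asymptotic entropy of symmetric random walks. \emph{Groups Geom. Dyn.} 9, 2015.
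\bibitem{GR} J. Greb\'ik and I. Rocha. Fractional isomorphism of graphons. arXiv:1909.04122.
\bibitem{LS} J. L. Lebowitz and H. Spohn. A Gallavotti--Cohen-type symmetry in the large deviation functional for stochastic dynamics. \emph{J. Stat. Phys.} 95, 1999.
\bibitem{Mac} J. MacLaurin. Large deviations of non-stochastic interacting particles on random graphs. arXiv:2010.14421.
\bibitem{MZ} J.-F. Mertens and S. Zamir. Formulation of Bayesian analysis for games with incomplete information. \emph{Internat. J. Game Theory} 14, 1985.
\bibitem{OR} R. I. Oliveira and G. Reis. Interacting diffusions on random graphs with diverging degrees: hydrodynamics and large deviations. arXiv:1807.06898.
\bibitem{RY} K. Ramanan and S. Yasodharan. On the large deviation rate function for marked sparse random graphs. arXiv:2312.16103.
\bibitem{Sch} J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. \emph{Rev. Modern Phys.} 48, 1976.
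\bibitem{SFS} N. Shiraishi, K. Funo and K. Saito. Speed limit for classical stochastic processes. \emph{Phys. Rev. Lett.} 121, 2018.
\bibitem{SO} J. \v{S}\'ima and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. \emph{Neural Comput.} 15, 2003.
\bibitem{Str} V. Strassen. An invariance principle for the law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete} 3, 1964.
\bibitem{Tan} H. Tanaka. Limit theorems for certain diffusion processes with interaction. In \emph{Stochastic Analysis (Katata/Kyoto, 1982)}. North-Holland, 1984.
\bibitem{Vir} B. Vir\'ag. Fast graphs for the random walker. \emph{Probab. Theory Related Fields} 124, 2002.
\bibitem{VVH} V. T. Vo, T. Van Vu and Y. Hasegawa. Unified thermodynamic--kinetic uncertainty relation. \emph{J. Phys. A} 55, 2022.
\bibitem{WQ} Y. Wang and H. Qian. Mathematical representation of Clausius' and Kelvin's statements of the second law and irreversibility. \emph{J. Stat. Phys.} 179, 2020.
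\end{thebibliography}

\end{document}
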